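# A Short Proof of the Stochastic Deviation Bound for Discrete-Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Liu, Jafarpour and Chen on probabilistic reachability. The theorem concerns discrete-time systems with a drift that is Lipschitz in the state and with independent additive sub-Gaussian noise. At each fixed time, it bounds with high probability the distance between a noisy trajectory and the noiseless trajectory with the same initial state and input. Earlier proofs propagate a moment generating function averaged over the sphere. They then need a covering argument or an inequality for Bessel functions to extract a tail bound. We propagate the classical Gaussian mixture instead, which is an explicit exponential of the squared norm. The whole proof consists of one Gaussian integral, a three-inequality induction and Markov's inequality. It yields the theorem for all values of its parameters, with constants smaller than the original ones and equal to those of their later refinement.

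## 1 Introduction

Reachability analysis asks where the state of an uncertain system can be at a given time. Under unbounded noise the answer may be the entire state space, so one looks instead for a set that contains the state with probability at least $1-\delta$. Liu, Jafarpour and Chen [1] construct such a set by enlarging the reachable set of the noiseless system by a ball. The radius comes from their main result [1, Theorem 1]. For Lipschitz dynamics in $\mathbb R^n$ with independent sub-Gaussian noise, it bounds the distance between the noisy and noiseless states by a multiple of $\sqrt{n+\log(1/\delta)}$, with the same scale factor as for linear dynamics.

The proofs of this bound that we have found all use the Averaged Moment Generating Function (AMGF), a spherical average introduced by Altschuler and Talwar [2] and applied to continuous-time reachability in [3]. In [1], a bound on the AMGF is converted into a tail bound through a random rotation and a concentration inequality that rests on covering nets. Liu, Power and Chen [4] make the conversion more direct and improve its constants, using Amos's inequality for ratios of Bessel functions [5]. Recent extensions to time-varying contraction metrics [6] and multiplicative noise [7] rely on that conversion.

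A separate line of work averages over a Gaussian vector. This is the method of mixtures for martingales [8, 9, 10], and it is how Hsu, Kakade and Zhang [11] bound quadratic forms of one sub-Gaussian vector. The parallel between the two averages is noted in [4] for a single vector. Exponentials of quadratic functions also serve as barrier functions in [12], and recursions for exponential moments of contractive iterations appear in [13].

In this paper, we observe that the Gaussian mixture can itself be carried through the nonlinear dynamics. Its integral form handles the noise, and its closed form handles the drift. The closed form is also the quantity to which Markov's inequality is applied, so the conversion step disappears. The mixture and its one-step estimate (Lemma 4.1) are classical, and the constants we obtain agree with those of [4, 7]. The contribution is the resulting proof of [1, Theorem 1], which invokes no result from the works above.

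Section 2 states the problem, and Section 3 recalls the existing argument. Section 4 gives the new proof, with one short lemma verified in Appendix A. Section 5 deduces the reachable set, and Section 6 concludes.

**Notations.** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\mathcal S^{n-1}$ for the unit sphere, $\mathcal B^n(r,0)$ for the closed ball of radius $r$ about the origin, $\oplus$ for the Minkowski sum, and $N(0,I_n)$ for the standard Gaussian law. Logarithms are natural.

## 2 Problem Statement and Preliminaries

Fix an initial state $X_0=x_0\in\mathbb R^n$ and a deterministic input sequence $u_t\in\mathbb R^p$. The *associated trajectories* $X_t$ and $x_t$ are defined by

$$X_{t+1}=f(X_t,u_t,t)+w_t, \tag{1}$$

$$x_{t+1}=f(x_t,u_t,t). \tag{2}$$

Following [1], we call $\|X_t-x_t\|$ the *stochastic deviation*. Our hypotheses are those of that paper.

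**Assumption 1.** There are constants $L_t\ge0$ with $\|f(x,u,t)-f(y,u,t)\|\le L_t\|x-y\|$ for all $x,y,u,t$.

**Definition 2.1 (sub-Gaussian).** A random vector $w\in\mathbb R^n$ has *variance proxy* $\sigma^2$ if

$$\mathbb E\,e^{\langle\theta,w\rangle}\le e^{\sigma^2\|\theta\|^2/2}\qquad\text{for all }\theta\in\mathbb R^n. \tag{3}$$

**Assumption 2.** The vectors $w_0,w_1,\dots$ are independent, and $w_t$ has variance proxy $\sigma_t^2<\infty$.

The scale of the deviation is given by

$$\Psi_0=0,\qquad \Psi_{t+1}=L_t^2\Psi_t+\sigma_t^2. \tag{4}$$

When all $L_k$ are positive, this is the quantity $\Psi_t=\psi_{t-1}\sum_{k=0}^{t-1}\sigma_k^2\psi_k^{-1}$ of [1], where $\psi_k=\prod_{j=0}^kL_j^2$. The recursion remains meaningful when some $L_k$ vanish.

The statement to be proved is the following.

**Problem 1** ([1, Theorem 1])**.** Under Assumptions 1 and 2, show that for every $t\ge0$ and all $\delta,\varepsilon\in(0,1)$, with probability at least $1-\delta$,

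$$\|X_t-x_t\|\le\sqrt{\Psi_t\big(\varepsilon_1n+\varepsilon_2\log(1/\delta)\big)},\qquad \varepsilon_1=\frac{2\log(1+2/\varepsilon)}{(1-\varepsilon)^2},\quad \varepsilon_2=\frac{2}{(1-\varepsilon)^2}. \tag{5}$$

## 3 Spherical Averaging and Limitations

This section is for comparison only. The energy function of the AMGF is

$$\Phi_\lambda(x)=\mathbb E_{\ell\sim\mathcal S^{n-1}}\,e^{\lambda\langle\ell,x\rangle},$$

with $\ell$ uniform on the sphere. One first shows that $\Phi_\lambda$ is a nondecreasing function of $\|x\|$. An induction in time then gives

$$\mathbb E\,\Phi_\lambda(X_t-x_t)\le e^{\lambda^2\Psi_t/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{6}$$

To obtain a tail bound from (6), one must know how fast $\Phi_\lambda$ grows, and in general dimension $\Phi_\lambda$ is expressed through a Bessel function. The proof in [1] avoids this question by rotating $X_t-x_t$ at random and quoting norm concentration for sub-Gaussian vectors. The proof in [4] answers it with the estimate

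$$\Phi_\lambda(x)\ge(1-\eta^2)^{n/2}e^{\eta|\lambda|\|x\|},\qquad 0<\eta<1, \tag{7}$$

which is derived from [5] and followed by an optimization over $\lambda$. In both cases, a separate concentration argument is still needed after the dynamics have been analyzed.

## 4 Probabilistic Bound on Stochastic Deviation

### 4.1 Motivation

The deviation vector need not satisfy (3). For example, take $n=1$, $f(x,u,t)=|x|$, $x_0=0$ and standard Gaussian noise. Then $X_2-x_2$ has positive mean, whereas (3) forces mean zero.

We therefore want a function that is both an average of linear exponentials, so that (3) applies, and an increasing function of the norm, so that Assumption 1 applies. The Gaussian average has both properties and can be computed exactly.

### 4.2 Gaussian Energy Function

**Definition 4.1.** For $x\in\mathbb R^n$ and $s\ge0$, let

$$V(x,s)=\mathbb E_{g\sim N(0,I_n)}\,e^{\langle g,x\rangle-s\|g\|^2/2}. \tag{8}$$

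**Lemma 4.1 (Properties of $V$).** Let $s\ge0$.

1. *Closed form.* For every $x\in\mathbb R^n$,

$$V(x,s)=(1+s)^{-n/2}\exp\Big(\frac{\|x\|^2}{2(1+s)}\Big). \tag{9}$$

2. *Noise step.* If $w$ has variance proxy $\sigma^2$ and is independent of a random vector $Y$, then

$$\mathbb E\,V(Y+w,\,s+\sigma^2)\le\mathbb E\,V(Y,s). \tag{10}$$

The first part is a completion of the square. The second is (3) integrated over $g$, the same computation as in the proof of [11, Theorem 1]. Appendix A writes out both.

### 4.3 Theoretical Analysis

**Theorem 1.** Let $X_t$ and $x_t$ be associated trajectories of (1) and (2) under Assumptions 1 and 2. For every $t\ge0$, $\delta\in(0,1)$ and $\varepsilon>0$, with probability at least $1-\delta$,

$$\|X_t-x_t\|^2\le(1+\varepsilon)\,\Psi_t\Big(n\log\big(1+\tfrac1\varepsilon\big)+2\log\tfrac1\delta\Big). \tag{11}$$

In particular, (5) holds with probability at least $1-\delta$ for every $\varepsilon\in(0,1)$.

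**Proof.** Put $v_t=X_t-x_t$ and $\beta_t=f(X_t,u_t,t)-f(x_t,u_t,t)$. Then $v_{t+1}=\beta_t+w_t$ and $\|\beta_t\|\le L_t\|v_t\|$. Also, $\beta_t$ is a function of $w_0,\dots,w_{t-1}$, so it is independent of $w_t$. We show by induction on $t$ that

$$\mathbb E\,V(\lambda v_t,\lambda^2\Psi_t)\le1\qquad\text{for all }\lambda\ge0. \tag{12}$$

For $t=0$ the left side is $V(0,0)=1$. If (12) holds at time $t$, then

$$
\begin{aligned}
\mathbb E\,V(\lambda v_{t+1},\lambda^2\Psi_{t+1})
&\le\mathbb E\,V(\lambda\beta_t,\ \lambda^2L_t^2\Psi_t)\\
&\le\mathbb E\,V(\lambda L_tv_t,\ \lambda^2L_t^2\Psi_t)\\
&\le1 .
\end{aligned}
$$

The first line uses (4) and (10) with the noise $\lambda w_t$, whose variance proxy is $\lambda^2\sigma_t^2$. The second holds because (9) increases with $\|x\|$. The third is (12) with $\lambda L_t$ in place of $\lambda$.

If $\Psi_t=0$, then (12) with $\lambda=1$ reads $\mathbb E\,e^{\|v_t\|^2/2}\le1$, so $v_t=0$ almost surely. Otherwise take $\lambda^2=1/(\varepsilon\Psi_t)$. By (9), inequality (12) becomes

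$$\mathbb E\exp\Big(\frac{\|v_t\|^2}{2(1+\varepsilon)\Psi_t}\Big)\le\Big(1+\frac1\varepsilon\Big)^{n/2}. \tag{13}$$

By Markov's inequality, the exponential in (13) is at most $(1+1/\varepsilon)^{n/2}/\delta$ with probability at least $1-\delta$. Taking logarithms gives (11).

For $\varepsilon\in(0,1)$ we have $1+\varepsilon<(1-\varepsilon)^{-2}$ and $\log(1+1/\varepsilon)<2\log(1+2/\varepsilon)$, so (11) implies (5). ∎

**Remark 4.1.** Independence is used only to apply (3) given the past. The same proof therefore works if, for every $t$ and $\theta$,

$$\mathbb E\big(e^{\langle\theta,w_t\rangle}\mid w_0,\dots,w_{t-1}\big)\le e^{\sigma_t^2\|\theta\|^2/2}\quad\text{almost surely},$$

with deterministic $\sigma_t$.

**Remark 4.2.** The parameter $\varepsilon$ can be eliminated. The inequality $\log z\le(z-1/z)/2$ for $z\ge1$ gives $(1+\varepsilon)\log(1+1/\varepsilon)\le1+1/(2\varepsilon)$. With $\varepsilon=\frac12\sqrt{n/\log(1/\delta)}$, the bound (11) then implies

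$$\|X_t-x_t\|^2\le\Psi_t\Big(n+2\sqrt{n\log(1/\delta)}+2\log(1/\delta)\Big) \tag{14}$$

with probability at least $1-\delta$. This matches the bound of [11] for a single vector with variance proxy $\Psi_t$.

### 4.4 Tightness of the Bound

Take $f(x,u,t)=L_tx$ and $w_t\sim N(0,\sigma_t^2I_n)$, and suppose $\Psi_t>0$. Then $\|v_t\|^2/\Psi_t$ has the $\chi^2$ law with $n$ degrees of freedom, and (13) is an equality for every $\varepsilon>0$. The moment bound is therefore the best possible under Assumptions 1 and 2.

The tail bound is not exact, since Markov's inequality loses something. However, the $(1-\delta)$-quantile of this $\chi^2$ law is asymptotic to $n$ as $n\to\infty$ with $\delta$ fixed, and to $2\log(1/\delta)$ as $\delta\to0$ with $n$ fixed. So (14) has the right leading term in both limits.

### 4.5 Comparison with Earlier Proofs

The shortest route to (5) that we have found in the literature combines the recursion in [7, Section 3.2] with the estimate (7) from [4]. The table lists what each proof needs.

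| Step | Proof in [1] | Proof from [4, 7] | This paper |
|---|---|---|---|
| Noise | Average (3) over the sphere | Average (3) over the sphere | Average (3) over a Gaussian |
| Drift | Rotation invariance and monotonicity of $\Phi_\lambda$ | Rotation invariance and monotonicity of $\Phi_\lambda$ | Read from (9) |
| General $L_t$ | Reduction to a rescaled system | Replace $\lambda$ by $\lambda L_t$ | Replace $\lambda$ by $\lambda L_t$, as in [7] |
| Tail bound | Random rotation, covering net, union bound, Chernoff bound | Bessel formula, Amos's inequality, tangent-line estimate, Chernoff bound | Markov's inequality |

The main saving is in the last row, and it costs nothing in the constants. With $\eta^2=1/(1+\varepsilon)$, the coefficients of $n$ and $\log(1/\delta)$ in (11) become $\eta^{-2}\log\frac1{1-\eta^2}$ and $2\eta^{-2}$. These are exactly the coefficients in [4, Theorem 2] and [7, Lemma 2].

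One could also keep (6) and apply the Gaussian argument of [11] after the random rotation in [1]. That proof would use both averages. The induction (12) shows that the spherical average and the rotation can both be dropped.

## 5 Probabilistic Reachable Set

Let $\mathcal X_0$ be a set of initial states and $\mathcal U$ a set of input values. Let $\overline{\mathcal R}_t$ be any set containing all the states that (2) can reach at time $t$ from $\mathcal X_0$ with inputs in $\mathcal U$. The separation argument of [1] now gives that paper's Theorem 2.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and fix $t\ge0$, $\delta\in(0,1)$ and $\varepsilon>0$. Let $r_{\delta,t}$ be the square root of the right side of (11). For each $x_0\in\mathcal X_0$ and each deterministic input sequence in $\mathcal U$,

$$X_t\in\overline{\mathcal R}_t\oplus\mathcal B^n(r_{\delta,t},0)$$

on an event of probability at least $1-\delta$. For $\varepsilon\in(0,1)$, the same holds with the radius in (5).

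**Proof.** Write $X_t=x_t+(X_t-x_t)$. The first term lies in $\overline{\mathcal R}_t$. By Theorem 1, the second lies in the ball with probability at least $1-\delta$. ∎

## 6 Conclusions

For Lipschitz dynamics with independent additive sub-Gaussian noise, the fixed-time deviation bound of [1] follows from the single inequality $\mathbb E\,V(\lambda(X_t-x_t),\lambda^2\Psi_t)\le1$. The noise preserves this inequality because $V$ is a mixture of linear exponentials, and the drift preserves it because $V$ increases with the norm. Since $V$ is explicit, Markov's inequality finishes the proof.

## Appendix A. Proof of Lemma 4.1

(1) Insert the Gaussian density in (8) and complete the square:

$$V(x,s)=e^{\frac{\|x\|^2}{2(1+s)}}\,(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\frac{1+s}{2}\left\|g-\frac{x}{1+s}\right\|^2}\,dg=(1+s)^{-n/2}\,e^{\frac{\|x\|^2}{2(1+s)}}.$$

(2) For each fixed $g\in\mathbb R^n$, independence and (3) give

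$$\mathbb E\,e^{\langle g,Y+w\rangle-(s+\sigma^2)\|g\|^2/2}\le\mathbb E\,e^{\langle g,Y\rangle-s\|g\|^2/2}.$$

Integrate both sides over $g\sim N(0,I_n)$. The integrands are nonnegative, so Tonelli's theorem gives (10). ∎
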